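\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}

\title{Matrix-free preconditioning at polylogarithmic cost\\ for regularized interior point methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct positive definite preconditioners for regularized interior point methods which access the constraint matrix only through matrix--vector products. Suppose that this matrix has norm at most one, and that some independent columns, with smallest singular value at least $1/\chi$, precondition the normal equations to within a factor $\gamma^2$. Without finding these columns or factorizing anything, we bring the spectrum into $[1,2]$ using $O(\chi(2\ell)^{4+\log_2\gamma})$ products, where $\ell$ is logarithmic in the regularization parameters. The proof uses a single stability inequality, under which no deterministic method can achieve an exponent below $\lfloor\frac12\log_2(2\gamma)\rfloor$. Every system satisfies the inequality with $\gamma=1$ and a constant $\chi$ independent of the barrier scaling. In that case $O(\chi\ell)$ products suffice, and this is optimal. The latter construction extends to convex quadratic programming with a Hessian available only through products.
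\end{abstract}

\section{Introduction}

Each iteration of a regularized Interior Point Method (IPM) for linear or convex quadratic programming \cite{AG,FO,PG} requires the solution of a system
\begin{equation}\label{eq:K}
\underbrace{\begin{bmatrix}-F&A^\top\\ A&\delta I_m\end{bmatrix}}_{K}
\begin{bmatrix}\Delta x\\ \Delta y\end{bmatrix}
=\begin{bmatrix}\xi_1\\ \xi_2\end{bmatrix},
\qquad F\coloneqq H+\Theta^{-1}+\rho I_n,
\end{equation}
or of its normal equations, whose matrix is $M\coloneqq AF^{-1}A^\top+\delta I_m$. Here $A\in\mathbb R^{m\times n}$ is the constraint matrix, scaled so that $\|A\|\le1$, and $H\succeq0$ is the Hessian. The diagonal matrix $\Theta^{-1}\succeq0$ comes from the barrier, and the regularization parameters $\rho,\delta>0$ are usually of the order of the barrier parameter $\mu$. The standard iteration bound for the Conjugate Gradient (CG) method applied to $M$ grows like $(\rho\delta)^{-1/2}$, that is, like $1/\mu$.

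This growth can be avoided by factorizing a matrix built from some of the columns of $A$. Examples are basis preconditioners \cite{OS}, for which Monteiro, O'Neal and Tsuchiya \cite{MOT} proved a bound that is uniform in the scaling, and the column-dropping preconditioners of \cite{BGMPP}. Gondzio, Pougkakiotis and Pearson \cite{GPP} developed the latter into a general-purpose family which also accommodates dense rows, dense columns and non-diagonal Hessians. They conclude by calling for matrix-free alternatives, for problems whose factors do not fit in memory.

Existing matrix-free preconditioners rely on additional structure. Partial Cholesky \cite{Gon} and Nystr\"om \cite{CSU} preconditioners remove a limited number of large eigenvalues, at the price of one stored vector each, while \cite{FGZ} uses the near-orthogonality of compressed sensing matrices. Suitable formulations of \eqref{eq:K} remain well conditioned as $\mu\to0$, under assumptions such as strict complementarity and either nondegeneracy or non-vanishing regularization \cite{GOS,GMO}. Closest to our aims are two further works. Bobrovnikova and Vavasis \cite{BV} give an iterative method for weights that form a few layers, with the goal of obtaining an accuracy independent of the weights. Cole, Hertrich, Tao and V\'egh \cite{CHTV} give a first-order method for linear programming whose complexity is polynomial in the dimensions and in a circuit imbalance measure of $A$, and polylogarithmic in the remaining data. We know of no earlier matrix-free preconditioner that is spectrally equivalent to $M$, for arbitrary $A$ and $\Theta$, at a cost polylogarithmic in $1/\mu$ and with no explicit dependence on the dimensions.

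Our starting point is the column-dropping preconditioner of \cite{BGMPP,GPP}. For diagonal $F$, it keeps a set $\mathcal B$ of columns and reads
\begin{equation}\label{eq:P}
P_{\mathcal B}\coloneqq A^{(:,\mathcal B)}\big(F^{(\mathcal B,\mathcal B)}\big)^{-1}\big(A^{(:,\mathcal B)}\big)^\top+\delta I_m .
\end{equation}
We show that it is enough for a good set $\mathcal B$ to exist. Suppose that $M\preceq\gamma^2P_{\mathcal B}$, and that the retained columns are independent with smallest singular value at least $1/\chi$. Put
\begin{equation}\label{eq:ell}
\ell\coloneqq\max\Big\{1,\Big\lceil\log_2\frac1{\rho\delta\chi^2}\Big\rceil\Big\}.
\end{equation}
We construct a symmetric matrix $B$ with $M^{-1}\preceq B\preceq2M^{-1}$ which can be applied using at most
\[
10\,\chi\,(2\ell)^{4+\log_2\gamma}
\]
products with $A$ or $A^\top$, and $O(\log 2\ell)$ vectors of storage. The construction does not know $\mathcal B$. Its cost is unaffected by any ill-conditioned bases that $A$ may also contain, unlike bounds expressed through condition measures of the whole matrix.

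The proof uses $\mathcal B$ only through an inequality which we call $(\gamma,\chi)$-stability. Every system is $(1,\chi_A)$-stable for a constant $\chi_A$ that depends on $A$ alone. For $\gamma=1$ we give a second preconditioner, a multigrid V-cycle in which the regularization parameter takes the place of the mesh size, and which needs only $12\chi\ell$ products. Hence, for any fixed $A$, the normal equations can be solved to relative accuracy $\varepsilon$ with $O(\log(1/\mu)\log(1/\varepsilon))$ products, uniformly in $\Theta$. No assumption is made on rank, degeneracy or complementarity. The same holds for \eqref{eq:K} with any fixed non-diagonal $H$.

We also prove lower bounds, valid for all deterministic matrix-free methods. For $\gamma=1$ the order $\chi\ell$ is optimal. In general, the exponent of $\ell$ must be at least $\lfloor\frac12\log_2(2\gamma)\rfloor$. Thus, for large $\chi$ and $\ell$, the complexity of solving $(\gamma,\chi)$-stable systems to constant accuracy is
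\[
\chi\,\ell^{\,\boldsymbol\Theta(\log2\gamma)} .
\]
In particular, no fixed power of the logarithm suffices for all $\gamma$.

Several of our tools are classical. The analysis of the V-cycle combines a smoothing and an approximation property, as in \cite{BH,BPX}, with the polynomial smoother studied in \cite{Lot}. Polynomial acceleration at every level of a recursion goes back to \cite{AV}. Chains of increasingly regularized matrices appear in \cite{KLMMS}, and compositions of approximate minimum-norm solvers in \cite{She}. Our stability inequality is akin to $K$-closedness in interpolation theory \cite{Pis}, and the lower bounds use a resisting oracle as in \cite{Nem}.

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|y\|_M^2\coloneqq y^\top My$. The submatrix of $A$ with rows $\mathcal R$ and columns $\mathcal C$ is $A^{(\mathcal R,\mathcal C)}$, and a colon stands for all indices. We set
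\[
\chi_A\coloneqq\max\Big(\{1\}\cup\big\{\|(A^{(\mathcal R,\mathcal C)})^{-1}\| : A^{(\mathcal R,\mathcal C)}\text{ square and nonsingular}\big\}\Big).
\]
The letter $B$ always denotes an approximate inverse, that is, the operator applied within preconditioned CG (PCG) or MINRES. A \emph{product} is one multiplication of a vector by $A$ or $A^\top$ (or by $H$, in Section~\ref{sec:saddle}). Our methods perform $O(m+n)$ further operations per product. All statements concern exact arithmetic.

\paragraph{Structure of the article.} Section~\ref{sec:normal} introduces stability and the two preconditioners for the normal equations. Section~\ref{sec:saddle} treats the saddle point matrix with a general Hessian. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} our conclusions.

\section{Regularized normal equations}\label{sec:normal}

In this section we consider triples $(A,F,E)$ such that
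\begin{equation}\label{eq:standing}
\|A\|\le1,\qquad F\succeq\rho I_n,\qquad E\succeq\delta I_m,\qquad F\text{ and }E\text{ are diagonal}.
\end{equation}
Linear and separable quadratic programs have $E=\delta I_m$; a general $E$ is needed in Section~\ref{sec:saddle}. Adding a further primal regularization $s\ge0$ and a further dual regularization $t\ge0$ gives
\[
M(s,t)\coloneqq A(F+sI_n)^{-1}A^\top+E+tI_m=\widehat A\,G_{s,t}\,\widehat A^\top,
\]
where $\widehat A\coloneqq[A\ \ I_m]$ and $G_{s,t}\coloneqq\diag\big((F+sI_n)^{-1},E+tI_m\big)$. The matrix to be preconditioned is $M\coloneqq M(0,0)$. For $z=(x,u)\in\mathbb R^n\times\mathbb R^m$ and $r\in\mathbb R^m$, define the norms
\[
\|z\|_{s,t}^2\coloneqq x^\top(F+sI_n)x+u^\top(E+tI_m)^{-1}u,\qquad |r|_{s,t}^2\coloneqq r^\top M(s,t)^{-1}r .
\]
Let $Z_*\coloneqq G_{s,t}\widehat A^\top M(s,t)^{-1}$. The range of $Z_*$ is orthogonal to the null space of $\widehat A$ in the inner product of $\|\cdot\|_{s,t}$. Therefore
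\begin{equation}\label{eq:var}
\|z\|_{s,t}^2=|r|_{s,t}^2+\|z-Z_*r\|_{s,t}^2\qquad\text{whenever }\widehat Az=r .
\end{equation}
In other words, $|r|_{s,t}$ is the least norm of a solution of $Ax+u=r$.

The parameter $s$ caps the weights of the columns at $1/s$. The following definition requires this to do no more harm than capping the eigenvalues of $M/\gamma^2$ at $1/(s\chi^2)$.

\begin{definition}
Let $\gamma,\chi\ge1$. The triple $(A,F,E)$ is \emph{$(\gamma,\chi)$-stable} if
\begin{equation}\label{eq:stable}
M(s,0)^{-1}\preceq\gamma^2M^{-1}+s\chi^2I_m\qquad\text{for all }s\ge0 .
\end{equation}
\end{definition}

We write $S\coloneqq F^{-1}A^\top M^{-1}$. When $E=\delta I_m$, this is the $(1,2)$ block of $K^{-1}$.

\begin{proposition}\label{prop:stable}
Let $\gamma,\chi\ge1$.
\begin{itemize}
\item[(a)] We have $M(s,0)^{-1}\preceq M^{-1}+sS^\top S$ for all $s\ge0$, and the triple is $(1,\chi)$-stable if and only if $\|S\|\le\chi$. Moreover, $\|S\|\le\chi_A$.
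\item[(b)] Let $E=\delta I_m$. If some matrix $Y$ satisfies $AYA=A$, $\|Y\|\le\chi$ and $\|F^{1/2}YAF^{-1/2}\|\le\gamma$, then the triple is $(\gamma,\chi)$-stable.
\item[(c)] Let $E=\delta I_m$ and $M\preceq\gamma^2P_{\mathcal B}$. Suppose either that $A^{(:,\mathcal B)}$ has independent columns and smallest singular value at least $1/\chi$, or that $\chi_{A^{(:,\mathcal B)}}\le\chi$. Then the triple is $(\gamma,\chi)$-stable.
\end{itemize}
\end{proposition}

\begin{proof}
Fix $r$, and let $(x,u)=(Sr,EM^{-1}r)$ be the least-norm solution of $Ax+u=r$ for $s=t=0$.

(a) By \eqref{eq:var}, $|r|_{s,0}^2\le\|(x,u)\|_{s,0}^2=|r|_{0,0}^2+s\|Sr\|^2$. This proves the inequality and one implication. The converse holds because the derivative of $M(s,0)^{-1}$ at $s=0$ is $S^\top S$.

The last claim is the Dikin--Stewart--Todd bound \cite{Ste,Tod}, which we use in the form given in \cite{BT}. If $\widehat A$ has full row rank and $G$ is positive diagonal, then $G\widehat A^\top(\widehat AG\widehat A^\top)^{-1}$ is a convex combination of the inverses of the nonsingular $m\times m$ submatrices of $\widehat A$, padded with zero rows. In our case such a submatrix consists of columns $\mathcal C$ of $A$ and of the unit vectors outside a set $\mathcal R$. The first $n$ rows of its padded inverse contain $(A^{(\mathcal R,\mathcal C)})^{-1}$ and zeros, so they form a matrix of norm at most $\chi_A$.

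(b) Since $Ax=(I_m-\delta M^{-1})r$, we have $\|Ax\|\le\|r\|$. The vector $x'\coloneqq YAx$ satisfies $Ax'+u=r$, $\|x'\|\le\chi\|r\|$ and $x'^\top Fx'\le\gamma^2x^\top Fx$. Hence
\[
|r|_{s,0}^2\le\|(x',u)\|_{s,0}^2\le\gamma^2|r|_{0,0}^2+s\chi^2\|r\|^2 .
\]

(c) The triple $(A^{(:,\mathcal B)},F^{(\mathcal B,\mathcal B)},\delta I_m)$ is $(1,\chi)$-stable. This follows in the first case from (b), with $Y$ the pseudoinverse of $A^{(:,\mathcal B)}$, and in the second case from (a). Dropping columns can only decrease $M(s,0)$, so $M(s,0)^{-1}\preceq P_{\mathcal B}^{-1}+s\chi^2I_m\preceq\gamma^2M^{-1}+s\chi^2I_m$.
\end{proof}

\begin{remark}\label{rem:example}
Allowing $\gamma>1$ can reduce $\chi$ from the order of $(\rho\delta)^{-1/2}$ to a constant. For $0<\epsilon\le1$, take
\[
A=\frac12\begin{bmatrix}1&1&0\\0&\epsilon&1\end{bmatrix},\qquad F=\diag(1,1,\epsilon^{-2}),\qquad\rho=1 .
\]
For every $\delta$, the set $\mathcal B=\{1,3\}$ gives $M\preceq3P_{\mathcal B}$, so the triple is $(\sqrt3,2)$-stable. For $\delta=\epsilon^2/4$, however, the $(1,2)$ entry of $S$ equals $-2/(5\epsilon+3\epsilon^3)$. Thus $\chi_A\ge\|S\|\ge\frac18(\rho\delta)^{-1/2}$, and a bound proportional to $\chi_A$, or even to the actual sensitivity $\|S\|$ of the solution, gains nothing over CG. Direct sums over different values of $\epsilon$, premultiplied by any orthogonal matrix, give large dense examples with the same constants.
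\end{remark}

Both preconditioners use Chebyshev polynomials of the fourth kind. For an integer $\nu\ge1$, define polynomials $p_\nu$ and $q_\nu$, of degrees $\nu$ and $\nu-1$, by
\[
p_\nu(\sin^2\phi)=\frac{\sin((2\nu+1)\phi)}{(2\nu+1)\sin\phi},\qquad p_\nu(\lambda)=1-\lambda q_\nu(\lambda).
\]
They can be applied through a three-term recurrence. The following estimates are known \cite{Lot}; a short proof is given in Appendix~\ref{app:poly}.

\begin{lemma}\label{lem:poly}
For $0<\lambda\le1$,
\[
\lambda p_\nu(\lambda)^2\le\frac1{(2\nu+1)^2}\qquad\text{and}\qquad\frac{1-p_\nu(\lambda)^2}{\lambda}\ge\frac43\nu(\nu+1)\,p_\nu(\lambda)^2 .
\]
\end{lemma}

\subsection{A V-cycle-based preconditioner}\label{sec:vcycle}

Choose $\chi\ge1$, let $\ell$ be given by \eqref{eq:ell}, and put $\nu\coloneqq\lceil2\chi\rceil$ and $s_k\coloneqq(2^k-1)\rho$. For $0\le k<\ell$, define
\[
M_k\coloneqq M(s_k,0),\qquad W_k\coloneqq E+(2^k\rho)^{-1}I_m,\qquad R_k\coloneqq W_k^{-1}q_\nu(M_kW_k^{-1}),
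\]
and let $M_\ell\coloneqq E$. The matrix $W_k$ is diagonal, $M_k\preceq W_k$, and $R_k$ is symmetric. Starting from $B_\ell\coloneqq E^{-1}$, we define $y=B_kr$ by the three steps
\begin{equation}\label{eq:cycle}
y\leftarrow R_kr,\qquad y\leftarrow y+B_{k+1}(r-M_ky),\qquad y\leftarrow y+R_k(r-M_ky).
\end{equation}
The preconditioner is $B_V\coloneqq B_0$. All levels have the same dimension, and the primal regularization doubles from each level to the next. Each level uses $2\nu$ multiplications by $M_k$. One application of $B_V$ therefore takes $4\nu\ell\le12\chi\ell$ products and $O(m\ell+n)$ storage.

\begin{theorem}\label{thm:V}
The matrix $B_V$ is symmetric, and $B_V\succeq M^{-1}$. If at most $j$ singular values of $S$ exceed $\chi$, then all but at most $j(\ell-1)$ eigenvalues of $B_VM$ lie in $[1,2]$. In particular,
\[
M^{-1}\preceq B_V\preceq2M^{-1}
\]
for every $(1,\chi)$-stable triple, and hence for all $F$ and $E$ satisfying \eqref{eq:standing} if $\chi\ge\chi_A$.
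\end{theorem}

\begin{proof}
Let $\Phi_k\coloneqq I_m-M_kR_k=p_\nu(M_kW_k^{-1})$. Expanding \eqref{eq:cycle} gives
\begin{equation}\label{eq:rec}
B_k=M_k^{-1}-\Phi_k^\top M_k^{-1}\Phi_k+\Phi_k^\top B_{k+1}\Phi_k ,
\end{equation}
so every $B_k$ is symmetric. Given $r_0=r$, put $r_{k+1}\coloneqq\Phi_kr_k$, and let $\Gamma_k\coloneqq M_{k+1}^{-1}-M_k^{-1}$. Note that $0\preceq\Gamma_k\preceq E^{-1}$. Unrolling \eqref{eq:rec} in two ways, we obtain
\begin{align}
r^\top(B_V-M^{-1})r&=\sum_{k<\ell}r_{k+1}^\top\Gamma_kr_{k+1},\label{eq:id1}\\
r^\top B_Vr&=\sum_{k<\ell}\big(r_k^\top M_k^{-1}r_k-r_{k+1}^\top M_k^{-1}r_{k+1}\big)+r_\ell^\top E^{-1}r_\ell .\label{eq:id2}
\end{align}
The first identity shows that $B_V\succeq M^{-1}$. We now compare the two sums term by term.

\textbf{Smoothing.} The spectrum of $W_k^{-1/2}M_kW_k^{-1/2}$ lies in $(0,1]$. Expanding $W_k^{-1/2}r_k$ in the eigenvectors of this matrix and applying the second estimate of Lemma~\ref{lem:poly}, we get
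\begin{equation}\label{eq:smooth}
r_k^\top M_k^{-1}r_k-r_{k+1}^\top M_k^{-1}r_{k+1}\ge2(1+2\chi^2)\,r_{k+1}^\top W_k^{-1}r_{k+1},
\end{equation}
since $\frac43\nu(\nu+1)\ge2(1+2\chi^2)$.

\textbf{Approximation.} For $k\le\ell-2$, Proposition~\ref{prop:stable}(a) gives
\[
\Gamma_k\preceq M_{k+1}^{-1}-M^{-1}\preceq2^{k+1}\rho\,S^\top S .
\]
Thus at most $j$ eigenvalues of $\Gamma_k$ exceed $2^{k+1}\rho\chi^2$. Let $\widetilde\Gamma_k$ be obtained from $\Gamma_k$ by replacing these eigenvalues with zeros. Then $\widetilde\Gamma_k\preceq E^{-1}$ and $\widetilde\Gamma_k\preceq2^{k+1}\rho\chi^2I_m$, so $\widetilde\Gamma_k^{1/2}W_k\widetilde\Gamma_k^{1/2}\preceq(1+2\chi^2)I_m$. Equivalently,
\begin{equation}\label{eq:approx}
\widetilde\Gamma_k\preceq(1+2\chi^2)W_k^{-1}.
\end{equation}
For $k=\ell-1$, this inequality holds with $\widetilde\Gamma_k\coloneqq\Gamma_k$. Indeed, \eqref{eq:ell} gives $(2^{\ell-1}\rho)^{-1}\le2\chi^2\delta$, and hence $W_{\ell-1}\preceq(1+2\chi^2)E$.

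The vectors $r$ for which $(\Gamma_k-\widetilde\Gamma_k)r_{k+1}=0$ for all $k$ form a subspace of codimension at most $j(\ell-1)$. On this subspace, \eqref{eq:id1}--\eqref{eq:approx} yield $r^\top(B_V-M^{-1})r\le\frac12r^\top B_Vr$, that is, $r^\top B_Vr\le2r^\top M^{-1}r$. The eigenvalue count follows from the Courant--Fischer theorem. The final statement is the case $j=0$, by Proposition~\ref{prop:stable}(a).
\end{proof}

\begin{remark}
As in \cite[Theorem 2.1]{GPP}, a few troublesome rows or columns produce a limited number of outliers. Here they need not be identified. Suppose that deleting $k_r$ rows and $k_c$ columns of $A$ leaves a matrix $A'$ with $\chi_{A'}\le\chi$, and let $K'$ be the corresponding principal submatrix of $K$. By the block inversion formula, $K^{-1}$ differs from the zero-padded inverse of $K'$ by a matrix of rank at most $k_r+k_c$. Hence Theorem~\ref{thm:V} applies with $j=k_r+k_c$.
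\end{remark}

\subsection{A bisection-based preconditioner}\label{sec:bisect}

When $\gamma>1$, using \eqref{eq:stable} at every level of the V-cycle loses a factor exponential in $\ell$. We instead split the range of scales in half, so that the loss is incurred only $\lceil\log_2\ell\rceil$ times. One half is obtained by raising the dual regularization, and the other by raising the primal regularization. The recursion is carried out on exact right inverses of $\widehat A$, which lets us control the vector passed between the two halves in two norms at once.

A \emph{lifting} is a matrix $Z\in\mathbb R^{(n+m)\times m}$ with $\widehat AZ=I_m$. It has \emph{quality $\theta$ at $(s,t)$} if $\|Zr\|_{s,t}\le\theta|r|_{s,t}$ for all $r$. It has \emph{cost $\tau$} if each of $Z$ and $Z^\top$ can be applied with at most $\tau$ products. By \eqref{eq:var}, a lifting of quality $\theta$ satisfies
\begin{equation}\label{eq:lift}
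M(s,t)^{-1}\preceq Z^\top G_{s,t}^{-1}Z\preceq\theta^2M(s,t)^{-1},
\end{equation}
and the left inequality holds for every lifting.

We need two operations. The first is \emph{acceleration} at $(s,t)$ with a parameter $\theta\ge2$. Let $\nu$ be the least integer with $2\nu+1\ge\theta$, write $X\coloneqq M(s,t)$, and set
\begin{equation}\label{eq:acc}
B\coloneqq\theta^{-2}Z^\top G_{s,t}^{-1}Z,\qquad R\coloneqq Bq_\nu(XB),\qquad\widetilde Z\coloneqq G_{s,t}\widehat A^\top R+Z(I_m-XR).
\end{equation}

\begin{lemma}\label{lem:acc}
If $Z$ is a lifting of cost $\tau$, then $\widetilde Z$ is a lifting of cost $(\theta+2)(\tau+1)$. If $Z$ has quality $\theta$ at $(s,t)$, then $\widetilde Z$ has quality $\sqrt2$ at $(s,t)$.
\end{lemma}

\begin{proof}
We have $\widehat A\widetilde Z=XR+I_m-XR=I_m$. The matrix $R$ is symmetric, and applying it takes $\nu$ applications of $B$ and $\nu-1$ of $X$. Thus $\widetilde Z$ needs $2\nu+1$ applications of $Z$ or $Z^\top$, and $2\nu+1$ further products. The same holds for $\widetilde Z^\top=Z^\top+R(\widehat AG_{s,t}-XZ^\top)$. Since $2\nu+1\le\theta+2$, the cost is as claimed.

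Let $\Phi\coloneqq I_m-XR=p_\nu(XB)$. From $G_{s,t}\widehat A^\top R=Z_*(I_m-\Phi)$ we get $\widetilde Z-Z_*=(Z-Z_*)\Phi$. Using \eqref{eq:var} twice,
\[
\|\widetilde Zr\|_{s,t}^2-|r|_{s,t}^2=\|(Z-Z_*)\Phi r\|_{s,t}^2\le\|Z\Phi r\|_{s,t}^2=\theta^2\,\hat r^\top\widehat B\,p_\nu(\widehat B)^2\,\hat r,
\]
where $\widehat B\coloneqq X^{1/2}BX^{1/2}$ and $\hat r\coloneqq X^{-1/2}r$. By \eqref{eq:lift}, the spectrum of $\widehat B$ lies in $(0,1]$. The first estimate of Lemma~\ref{lem:poly} bounds the right-hand side by $\|\hat r\|^2=|r|_{s,t}^2$.
\end{proof}

The second operation is \emph{composition}. Given liftings $Z_1,Z_2$ and numbers $t'>t\ge0$, define $Zr$ by
\begin{equation}\label{eq:comp}
(x,u)\coloneqq Z_1r,\qquad v\coloneqq(t'-t)(E+t'I_m)^{-1}u,\qquad Zr\coloneqq(x,u-v)+Z_2v .
\end{equation}
Here $v$ is the part of $r$ that was absorbed by the extra dual regularization. Clearly $Z$ is a lifting, and its cost is the sum of the costs of $Z_1$ and $Z_2$.

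\begin{lemma}\label{lem:comp}
Let the triple be $(\gamma,\chi)$-stable, and let $s'\ge s\ge0$ satisfy $s't'\chi^2\le2$. If $Z_1$ has quality $\sqrt2$ at $(s,t')$ and $Z_2$ has quality $\sqrt2$ at $(s',t)$, then $Z$ has quality $6\gamma$ at $(s,t)$.
\end{lemma}

\begin{proof}
We first show that stability is inherited by the regularized matrices:
\begin{equation}\label{eq:inherit}
|v|_{s',t}^2\le\gamma^2|v|_{s,t}^2+s'\chi^2\|v\|^2\qquad\text{for all }v\in\mathbb R^m .
\end{equation}
Since $|v|_{0,t}\le|v|_{s,t}$, it suffices to take $s=0$. The case $t=0$ is then \eqref{eq:stable}. For $t>0$ and $X\succ0$ we have
\[
v^\top(X+tI_m)^{-1}v=\min_w\big\{w^\top X^{-1}w+\|v-w\|^2/t\big\}.
\]
For $X=M$ the minimizer is $w=M(M+tI_m)^{-1}v$, and $\|w\|\le\|v\|$. Inserting this $w$ in the formula for $X=M(s',0)$ and applying \eqref{eq:stable} gives \eqref{eq:inherit}.

Now let $|r|_{s,t}=1$, let $x,u,v$ be as in \eqref{eq:comp}, and put $z\coloneqq(x,u-v)$. As $u-v=(E+tI_m)(E+t'I_m)^{-1}u$, we have
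\[
\|z\|_{s,t}^2+\frac{\|v\|^2}{t'-t}=\|Z_1r\|_{s,t'}^2\le2|r|_{s,t'}^2\le2 .
\]
Hence $\|z\|_{s,t}\le\sqrt2$ and $\|v\|^2\le2t'$. Moreover $v=r-\widehat Az$, so \eqref{eq:var} gives $|v|_{s,t}\le1+\sqrt2$. By \eqref{eq:inherit},
\[
\|Z_2v\|_{s,t}^2\le\|Z_2v\|_{s',t}^2\le2|v|_{s',t}^2\le2\big(\gamma^2(1+\sqrt2)^2+4\big)\le20\gamma^2 .
\]
Therefore $\|Zr\|_{s,t}\le\sqrt2+\sqrt{20}\,\gamma\le6\gamma$.
\end{proof}

We can now define the preconditioner. Choose $\gamma,\chi\ge1$, let $\ell$ be given by \eqref{eq:ell}, and put $s_i\coloneqq(2^i-1)\rho$ and $t_j\coloneqq(2^j-1)\delta$. For integers $i,j\ge0$ with $d\coloneqq\ell-i-j\ge1$, define a lifting $Z_{i,j}$ as follows.
\begin{itemize}
\item If $d=1$, accelerate the lifting $r\mapsto(0,r)$ at $(s_i,t_j)$, with $\theta=2\chi$.
\item If $d\ge2$, let $i'\coloneqq i+\lceil d/2\rceil$ and $j'\coloneqq j+\lfloor d/2\rfloor$. Compose $Z_1=Z_{i,j'}$ and $Z_2=Z_{i',j}$, with $t=t_j$ and $t'=t_{j'}$. Accelerate the result at $(s_i,t_j)$, with $\theta=6\gamma$.
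\end{itemize}
Finally, set $B_{\mathrm{bis}}\coloneqq Z_{0,0}^\top\,G_{0,0}^{-1}\,Z_{0,0}$.

\begin{theorem}\label{thm:bis}
The matrix $B_{\mathrm{bis}}$ is symmetric, and $B_{\mathrm{bis}}\succeq M^{-1}$. It can be applied with at most $10\chi(2\ell)^{4+\log_2\gamma}$ products and $O((m+n)\log2\ell)$ storage. If the triple is $(\gamma,\chi)$-stable, then all eigenvalues of $B_{\mathrm{bis}}M$ lie in $[1,2]$.
\end{theorem}

\begin{proof}
Each $Z_{i,j}$ is a lifting, so the first claim follows from \eqref{eq:lift}. The two liftings used to build $Z_{i,j}$ have parameters $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$ in place of $d$. The recursion therefore has depth $\lceil\log_2\ell\rceil$, and each active call stores $O(1)$ vectors. Let $\tau_k$ be the largest cost among the liftings with $d\le2^k$. By Lemma~\ref{lem:acc},
\[
1+\tau_0\le5\chi,\qquad1+\tau_{k+1}\le1+8\gamma(2\tau_k+1)\le16\gamma(1+\tau_k).
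\]
Thus $B_{\mathrm{bis}}$ takes at most $10\chi(16\gamma)^{\lceil\log_2\ell\rceil}\le10\chi(2\ell)^{4+\log_2\gamma}$ products.

Assuming stability, we show by induction on $d$ that $Z_{i,j}$ has quality $\sqrt2$ at $(s_i,t_j)$. If $d=1$, then $2^{i+j}\rho\delta\ge1/(2\chi^2)$, and
\[
M(s_i,t_j)\preceq(2^i\rho)^{-1}I_m+E+t_jI_m\preceq(1+2\chi^2)(E+t_jI_m).
\]
So $r\mapsto(0,r)$ has quality $2\chi$, and Lemma~\ref{lem:acc} applies. If $d\ge2$, then $\ell\ge2$ and $i'+j'=\ell$, so that $s_{i'}t_{j'}\chi^2\le2^\ell\rho\delta\chi^2\le2$. Lemmas~\ref{lem:comp} and~\ref{lem:acc} complete the induction. The eigenvalue bound is \eqref{eq:lift} for $Z_{0,0}$.
\end{proof}

Combining this theorem with Proposition~\ref{prop:stable}(c) and the standard PCG error bound gives the result announced in the introduction.

\begin{corollary}
Let $E=\delta I_m$ and $\gamma,\chi\ge1$. Suppose that $M\preceq\gamma^2P_{\mathcal B}$ for some set $\mathcal B$ of independent columns with smallest singular value at least $1/\chi$. Then, for every $r$ and $0<\varepsilon\le1$, PCG with $B_{\mathrm{bis}}$ finds $y$ with $\|y-M^{-1}r\|_M\le\varepsilon\|M^{-1}r\|_M$ using
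\[
O\big(\chi\,(2\ell)^{4+\log_2\gamma}\log(2/\varepsilon)\big)
\]
products, without knowledge of $\mathcal B$. The implied constant is absolute.
\end{corollary}

\begin{remark}
The parameters need not be known in advance, because any trial values can be tested. Let $B$ be either preconditioner, run $\lceil\log_5(4/\varepsilon)\rceil$ PCG steps from zero, and accept the iterate $y$ if
\[
(r-My)^\top B(r-My)\le\varepsilon^2\|y\|_M^2 .
\]
Write $y_*=M^{-1}r$. Since $B\succeq M^{-1}$ for all parameter values, and $\|y\|_M^2=\|y_*\|_M^2-\|y-y_*\|_M^2$, an accepted iterate has relative error at most $\varepsilon$. If the parameters are valid, the relative error is at most $\varepsilon/2$ and $B\preceq2M^{-1}$, so the test is passed. For fixed $\gamma$, trying $\chi=1,2,4,\dots$ increases the total cost bound by a factor depending only on $\gamma$, because halving $\chi$ increases $\ell$ by at most two.
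\end{remark}

\section{Regularized saddle point matrices}\label{sec:saddle}

We return to \eqref{eq:K} with an arbitrary $H\succeq0$. Write $F=H+D$, where $D\coloneqq\Theta^{-1}+\rho I_n$ is diagonal, and $M=AF^{-1}A^\top+\delta I_m$. After dividing $K$ by a constant, we may assume that $\|A^\top A+H\|\le1$ and $\delta\le1$. Following \cite{GPP,MGW}, we seek a positive definite block-diagonal preconditioner for MINRES. The difficulty is that even a multiplication by $M$ now requires an ill-conditioned solve.

Let $C$ be any matrix with $C^\top C=H$; it is used only in the analysis. Put $\bar A\coloneqq[A^\top\ \ C^\top]^\top$ and consider the triples
\[
\mathcal T_1\coloneqq(C^\top,\,I,\,D),\qquad\mathcal T_2\coloneqq\big(\bar A,\,D,\,\diag(\delta I_m,I)\big).
\]
They satisfy \eqref{eq:standing}, with lower bounds $(1,\rho)$ and $(\rho,\delta)$ respectively. The second corresponds to the augmented normal equations of \cite{LMO}; see also \cite{FS} for related uniform bounds. Let $B_F$ be the V-cycle of Section~\ref{sec:vcycle} for $\mathcal T_1$, let $B_M$ be the leading $m\times m$ block of the V-cycle for $\mathcal T_2$, and set $B_K\coloneqq\diag(B_F,B_M)$.

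\begin{theorem}\label{thm:saddle}
The matrix $B_K$ is symmetric positive definite. It can be applied with at most $24\chi\ell$ products with $A$, $A^\top$ or $H$, without access to $C$. If both triples are $(1,\chi)$-stable, then the eigenvalues of $B_KK$ lie in
\[
\big[-1-\sqrt5,\,-1\big]\cup\Big[\frac{\sqrt5-1}2,\,2\Big].
\]
This is the case for all $\Theta$, $\rho$ and $\delta\le1$ whenever $\chi\ge\chi_{\bar A}$.
\end{theorem}

\begin{proof}
Positive definiteness follows from Theorem~\ref{thm:V}. The level matrices for $\mathcal T_1$ are $2^{-k}H+D$, and there are at most $\ell$ levels. Hence $B_F$ takes at most $2\nu\ell$ products with $H$.

To apply $B_M$ to $r$, we run the V-cycle for $\mathcal T_2$ on $(r,0)$. Every vector that arises has the form $(y,Cw)$, and we store the pair $(y,w)$. The diagonal scalings in the cycle preserve this form, since they are scalar on the second block. The $k$-th level matrix acts by
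\[
(y,Cw)\mapsto\big(Ax+\delta y,\ C(x+w)\big),\qquad x\coloneqq(D+s_kI_n)^{-1}(A^\top y+Hw),
\]
which takes three products. The total for $B_K$ is at most $8\nu\ell\le24\chi\ell$.

The normal equations matrices of $\mathcal T_1$ and $\mathcal T_2$ are $F$ and
\[
\bar M=\begin{bmatrix}AD^{-1}A^\top+\delta I_m&AD^{-1}C^\top\\ CD^{-1}A^\top&CD^{-1}C^\top+I\end{bmatrix}.
\]
By the Woodbury identity, eliminating the second block of $\bar M$ leaves the Schur complement $M$. So the leading block of $\bar M^{-1}$ is $M^{-1}$. Under the stability assumption, Theorem~\ref{thm:V} gives
\begin{equation}\label{eq:blocks}
P^{-1}\preceq B_K\preceq2P^{-1},\qquad P\coloneqq\diag(F,M).
\end{equation}
With $X\coloneqq M^{-1/2}AF^{-1/2}$, we have $\|X\|\le1$ and
\[
P^{-1/2}KP^{-1/2}=\begin{bmatrix}-I_n&X^\top\\ X&I_m-XX^\top\end{bmatrix}.
\]
A singular value decomposition of $X$ shows that each eigenvalue of this matrix solves $\lambda^2+\sigma^2\lambda-1=0$ for some $\sigma\in[0,1]$. It therefore lies in $[-\frac{1+\sqrt5}2,-1]\cup[\frac{\sqrt5-1}2,1]$. By \eqref{eq:blocks} and Ostrowski's theorem \cite[Theorem 4.5.9]{HJ}, the eigenvalues of $B_K^{1/2}KB_K^{1/2}$ are obtained by multiplying these numbers by factors in $[1,2]$. The last statement follows from Proposition~\ref{prop:stable}(a), since $\chi_{C^\top}=\chi_C\le\chi_{\bar A}$.
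\end{proof}

MINRES with $B_K$ therefore reduces the residual, measured in the $B_K$-norm, by a factor $\varepsilon$ in $O(\log(2/\varepsilon))$ iterations, with an absolute constant.

\section{Matrix-free methods: lower bounds}\label{sec:lower}

Fix $\gamma,\chi,\rho,\delta$. A \emph{matrix-free method} is a deterministic procedure that receives these numbers, the diagonal matrix $F$ and a vector $r$. It may request products $Av$ or $A^\top w$ for adaptively chosen vectors, and all other computation is free. We call it \emph{successful} if it returns $y$ with
\begin{equation}\label{eq:success}
\|y-M^{-1}r\|_M\le\tfrac12\|M^{-1}r\|_M
\end{equation}
for every $r$ and every $(\gamma,\chi)$-stable triple $(A,F,\delta I_m)$ satisfying \eqref{eq:standing}, of any dimensions. If $M^{-1}\preceq B\preceq2M^{-1}$, then $y=\frac23Br$ satisfies \eqref{eq:success}. The following bounds thus apply to the cost of building such a preconditioner and applying it once.

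\begin{theorem}\label{thm:lower}
Let $\Lambda\coloneqq\log_2(1/(\rho\delta\chi^2))>0$, and suppose that a successful method uses at most $N$ products.
\begin{itemize}
\item[(a)] If $\gamma\ge1$ and $\chi\ge4$, then $N+1\ge\frac3{64}\chi\Lambda$.
\item[(b)] If $k\ge1$ is an integer, $\gamma\ge2^{2k-1}$ and $\chi\ge16^k$, then
\[
N+1\ge\frac{3\,\chi\,\Lambda^k}{32^{k+1}(k+1)!}.
\]
\end{itemize}
\end{theorem}

Since $\ell=\lceil\Lambda\rceil$, part (a) matches Theorem~\ref{thm:V} up to a constant factor when $\Lambda\ge1$. Part (b) shows that the exponent $4+\log_2\gamma$ of Theorem~\ref{thm:bis} cannot be reduced below $\lfloor\frac12\log_2(2\gamma)\rfloor$. The proof occupies the rest of this section.

\subsection{A reduction to block-bidiagonal matrices}

\begin{lemma}\label{lem:oracle}
Let $(A_0,F_0,\delta I)$ be a $(\gamma,\chi)$-stable triple satisfying \eqref{eq:standing}, with normal equations matrix $M_0$. Suppose that the rows and the columns of $A_0$ are divided into groups $1,2,\dots$, so that column group $i$ has non-zeros only in row groups $i$ and $i+1$. Let $r_0$ be supported on row group $1$. If a successful method uses at most $N$ products, then some $y_0$ supported on the first $N+1$ row groups satisfies
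\begin{equation}\label{eq:energy}
2r_0^\top y_0-y_0^\top M_0y_0\ge\tfrac34\,r_0^\top M_0^{-1}r_0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $A_0$ be $m_0\times n_0$, and form $F$ by repeating each diagonal entry of $F_0$ exactly $N+1$ times. We take $A=UA_0V^\top$ and $r=Ur_0$. Here $U$ has $m_0+N+1$ rows and orthonormal columns, and the $j$-th column of $V$ is a unit vector supported on the $N+1$ copies of index $j$. For any such choice, $\|A\|\le1$ and
\[
M(s,0)=UM_0(s,0)U^\top+\delta(I-UU^\top),
\]
so the new triple is $(\gamma,\chi)$-stable.

We choose $U$ and $V$ while the method runs. First we fix group $1$ of the columns of $U$, which determines $r$. When the $i$-th vector is submitted, we fix group $i$ of $V$ and group $i+1$ of $U$. Each column is chosen orthogonal to all vectors submitted so far in its space; the dimensions allow this. If the $i$-th request is $Av$, then $V^\top v$ will be supported on groups below $i$, and $A_0V^\top v$ on groups up to $i$. If it is $A^\top w$, then $U^\top w$ and $A_0^\top U^\top w$ will be supported on groups up to $i$. In both cases the answer is determined by columns that are already fixed.

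When the method returns $y$, we fix the remaining columns by the same rule, taking those of $U$ orthogonal to $y$ as well. Then $y_0\coloneqq U^\top y$ has the required support, and
\[
\|y_0-M_0^{-1}r_0\|_{M_0}^2\le\|y-M^{-1}r\|_M^2\le\tfrac14\,r_0^\top M_0^{-1}r_0 .
\]
Expanding the left-hand side gives \eqref{eq:energy}.
\end{proof}

\subsection{The hard instances}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Replacing $(F,\delta)$ by $(F/\rho,\rho\delta)$ multiplies $M$ by $\rho$ and preserves stability. We may therefore assume that $\rho=1$.

Let $h\ge2$ be a parameter, and put $\beta\coloneqq1-1/h$ and $n_1\coloneqq\lceil h\Lambda/4\rceil$. Let $J$ be the $n_1\times n_1$ matrix with ones on the first subdiagonal and zeros elsewhere, and define
\[
\Delta_1\coloneqq I-J,\qquad\Omega\coloneqq\diag(1,\beta,\dots,\beta^{n_1-1}),\qquad T\coloneqq\Omega\Delta_1\Omega^{-1}=I-\beta J .
\]
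Since $\beta^h\ge1/4$, we have $I\succeq\Omega^2\succeq2^{-\Lambda}I=\delta\chi^2I$. In both instances below, the diagonal entries of $F_0^{-1}$ are among those of $\Omega^2$, and $A_0$ has a right inverse of norm at most $\chi$. Consequently $L\coloneqq A_0F_0^{-1}A_0^\top\succeq\delta I$, and
\begin{equation}\label{eq:L}
L\preceq M_0\preceq2L .
\end{equation}
We also use the following fact about a difference matrix $\Delta=I-J$ of any size. If $w$ is supported on its first $N+1$ coordinates, then $e_1^\top w$ is a sum of at most $N+1$ entries of $\Delta^\top w$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
2e_1^\top w-c^2\|\Delta^\top w\|^2\le(N+1)/c^2\qquad\text{for all }c>0 .
\end{equation}

\textbf{Part (a).} Take $h=\chi/2$, $A_0=T/2$, $F_0=\Omega^{-2}$ and $r_0=e_1$, with one row and one column in each group. Then $\|A_0\|\le1$ and $\|A_0^{-1}\|\le2h=\chi$. The triple is $(1,\chi)$-stable by Proposition~\ref{prop:stable}(b). Here $L=\frac14\Omega\Delta_1\Delta_1^\top\Omega$, so \eqref{eq:L} gives
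\[
r_0^\top M_0^{-1}r_0\ge2\|\Delta_1^{-1}e_1\|^2=2n_1 .
\]
By \eqref{eq:L} and \eqref{eq:cs}, with $w=\Omega y_0$ and $c=\frac12$, the left-hand side of \eqref{eq:energy} is at most $4(N+1)$. Hence $N+1\ge3n_1/8\ge3\chi\Lambda/64$.

\textbf{Part (b): construction.} Take $h=\chi^{1/k}/8$ and $c=2^{-k-1}$. Let $\sigma\le1$ be the smallest singular value of $\Delta_1^k$, with unit left singular vector $f$. The matrix $\Delta_1^{-1}$ forms partial sums. With $\mathbf 1$ the vector of ones, this gives
\begin{equation}\label{eq:sigma}
\frac1\sigma\ge\frac{\mathbf 1^\top\Delta_1^{-k}\mathbf 1}{n_1}=\frac1{n_1}\binom{n_1+k}{k+1}\ge\frac{n_1^k}{(k+1)!}\ge\frac{\chi\Lambda^k}{32^k(k+1)!}.
\end{equation}
Let $\Delta_2$ be the difference matrix of size $n_2\coloneqq\lfloor1/\sigma\rfloor$, and set
\[
A_0\coloneqq c\,\big[\,T^k\otimes I_{n_2}\ \ \ I_{n_1}\otimes\Delta_2\,\big],\qquad F_0\coloneqq\diag\big(\Omega^{-2}\otimes I_{n_2},\ \Omega^{-2}\otimes I_{n_2}\big),\qquad r_0\coloneqq\Omega f\otimes e_1 .
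\]
Then $\|A_0\|^2\le c^2(4^k+4)\le1$. Grouping rows and columns by their index in the second Kronecker factor gives the pattern required in Lemma~\ref{lem:oracle}.

\textbf{Part (b): stability.} A singular value decomposition of $\Delta_2$ yields orthogonal transformations which leave $F_0$ unchanged and turn $A_0$ into a direct sum of blocks $A_\zeta=c\,[T^k\ \ \zeta^kI]$ with $\zeta>0$. Each block has the weight matrix $F_1\coloneqq\diag(\Omega^{-2},\Omega^{-2})$. It suffices to find, for each block, a right inverse that satisfies the conditions of Proposition~\ref{prop:stable}(b). Define
\[
a(\lambda)\coloneqq\sum_{i=k}^{2k-1}\binom{2k-1}{i}\frac{\lambda^{i-k}\zeta^{2k-1-i}}{(\lambda+\zeta)^{2k-1}},\qquad
b(\lambda)\coloneqq\sum_{i=0}^{k-1}\binom{2k-1}{i}\frac{\lambda^{i}\zeta^{k-1-i}}{(\lambda+\zeta)^{2k-1}} .
\]
By the binomial theorem, $\lambda^ka(\lambda)+\zeta^kb(\lambda)=1$. Therefore
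\[
Y\coloneqq\frac1c\begin{bmatrix}a(T)\\ b(T)\end{bmatrix}\quad\text{satisfies}\quad A_\zeta Y=I,\qquad
F_1^{1/2}YA_\zeta F_1^{-1/2}=\begin{bmatrix}a(\Delta_1)\\ b(\Delta_1)\end{bmatrix}\big[\Delta_1^k\ \ \zeta^kI\big].
\]
In each of the two sums, the binomial coefficients add up to $4^{k-1}$, and every numerator has total degree $k-1$ in $(\lambda,\zeta)$.

For $X\in\{T,\Delta_1\}$ we have $X+X^\top\succeq0$, and hence $\|(X+\zeta I)v\|^2\ge\|Xv\|^2+\zeta^2\|v\|^2$ for all $v$. So $X(X+\zeta I)^{-1}$ and $\zeta(X+\zeta I)^{-1}$ are contractions. Each of the four blocks of $F_1^{1/2}YA_\zeta F_1^{-1/2}$ is a combination of products of these contractions, with positive coefficients adding up to $4^{k-1}$. The whole matrix thus has norm at most $2\cdot4^{k-1}\le\gamma$. Similarly, $a(T)$ and $b(T)$ are such combinations multiplied by $(T+\zeta I)^{-k}$. Since $\|(T+\zeta I)^{-1}\|\le h$,
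\[
\|Y\|\le2^{k+1}\sqrt2\,4^{k-1}h^k\le(8h)^k=\chi .
\]
This proves that the triple is $(\gamma,\chi)$-stable, and that \eqref{eq:L} holds.

\textbf{Part (b): the bound.} We have
\[
L=c^2(\Omega\otimes I)\big(\Delta_1^k(\Delta_1^k)^\top\otimes I+I\otimes\Delta_2\Delta_2^\top\big)(\Omega\otimes I).
\]
As $\|\Delta_2^{-1}\|\le n_2\le1/\sigma$, we also have $\sigma^2I\preceq\Delta_2\Delta_2^\top$. Thus
\[
r_0^\top M_0^{-1}r_0\ge\frac1{2c^2}\,e_1^\top\big(\sigma^2I+\Delta_2\Delta_2^\top\big)^{-1}e_1\ge\frac{\|\Delta_2^{-1}e_1\|^2}{4c^2}=\frac{n_2}{4c^2}.
\]
Let $y_0$ be given by Lemma~\ref{lem:oracle}, and put $w\coloneqq(f^\top\Omega\otimes I)y_0$. This vector is supported on its first $N+1$ coordinates. Moreover, $r_0^\top y_0=e_1^\top w$ and $y_0^\top M_0y_0\ge c^2\|\Delta_2^\top w\|^2$. Now \eqref{eq:energy} and \eqref{eq:cs} give
\[
N+1\ge\frac{3n_2}{16}\ge\frac3{32\sigma},
\]
and \eqref{eq:sigma} completes the proof.
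\end{proof}

\section{Conclusions}\label{sec:concl}

The ill-conditioning caused by the barrier can be removed without factorization, using a number of products that is logarithmic in the regularization parameters. This holds for any constraint matrix and any positive semi-definite Hessian. For the normal equations, the existence of one well-conditioned basis that preconditions well already guarantees a polylogarithmic cost, however ill-conditioned the other bases are. Over the class of stable systems, the cost of the V-cycle is optimal, and the exponent of the bisection scheme has the optimal order.

The results have limitations. The constant $\chi_A$ can be exponentially large, although the methods depend only on the stability constants of the system at hand. The bisection bound is attractive only for moderate $\gamma$. The lower bounds concern deterministic methods in large dimensions at constant accuracy, and we do not claim that the instances in Theorem~\ref{thm:lower}(b) possess a good basis. We have not analyzed rounding errors or carried out numerical experiments, and both are needed before the practical value of these preconditioners can be judged.

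\appendix
\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

Write $\omega=2\nu+1$ and $\lambda=\sin^2\phi$, with $0<\phi\le\pi/2$. Then $\lambda p_\nu(\lambda)^2=\sin^2(\omega\phi)/\omega^2$, which gives the first estimate. The second is trivial where $p_\nu(\lambda)=0$. Elsewhere it is equivalent to
\[
\frac{\omega^2}{\sin^2(\omega\phi)}-\frac1{\sin^2\phi}\ge\frac{\omega^2-1}3 .
\]
If $\omega\phi\ge\pi$, then $\sin\phi\ge2\phi/\pi\ge2/\omega$, and the left-hand side is at least $3\omega^2/4$. Otherwise, consider
\[
g(x)\coloneqq\frac1{\sin^2x}-\frac1{x^2}=\sum_{j\in\mathbb Z\setminus\{0\}}\frac1{(x-j\pi)^2}.
\]
This function is even and convex on $(-\pi,\pi)$, so it increases on $[0,\pi)$ from $g(0)=1/3$. The left-hand side equals $\omega^2g(\omega\phi)-g(\phi)\ge(\omega^2-1)g(\phi)\ge(\omega^2-1)/3$. \qed

\begin{thebibliography}{99}
\small
\bibitem{AG} A. Altman and J. Gondzio, \emph{Regularized symmetric indefinite systems in interior point methods for linear and quadratic optimization}, Optim. Methods Softw., 11 (1999).
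\bibitem{AV} O. Axelsson and P. S. Vassilevski, \emph{Algebraic multilevel preconditioning methods I}, Numer. Math., 56 (1989).
\bibitem{BT} A. Ben-Tal and M. Teboulle, \emph{A geometric property of the least squares solution of linear equations}, Linear Algebra Appl., 139 (1990).
\bibitem{BGMPP} L. Bergamaschi, J. Gondzio, \'A. Mart\'inez, J. W. Pearson, and S. Pougkakiotis, \emph{A new preconditioning approach for an interior point-proximal method of multipliers for linear and convex quadratic programming}, Numer. Linear Algebra Appl., 28 (2021).
\bibitem{BV} E. Y. Bobrovnikova and S. A. Vavasis, \emph{Accurate solution of weighted least squares by iterative methods}, SIAM J. Matrix Anal. Appl., 22 (2001).
\bibitem{BH} D. Braess and W. Hackbusch, \emph{A new convergence proof for the multigrid method including the V-cycle}, SIAM J. Numer. Anal., 20 (1983).
\bibitem{BPX} J. H. Bramble, J. E. Pasciak, and J. Xu, \emph{The analysis of multigrid algorithms with nonnested spaces or noninherited quadratic forms}, Math. Comp., 56 (1991).
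\bibitem{CSU} Y.-C. Chu, L.-R. Santos, and M. Udell, \emph{Randomized Nystr\"om preconditioned interior point-proximal method of multipliers}, arXiv:2404.14524.
\bibitem{CHTV} R. Cole, C. Hertrich, Y. Tao, and L. A. V\'egh, \emph{A first order method for linear programming parameterized by circuit imbalance}, arXiv:2311.01959.
\bibitem{FS} A. Forsgren and G. Sporre, \emph{On weighted linear least-squares problems related to interior methods for convex quadratic programming}, SIAM J. Matrix Anal. Appl., 23 (2001).
\bibitem{FGZ} K. Fountoulakis, J. Gondzio, and P. Zhlobich, \emph{Matrix-free interior point method for compressed sensing problems}, Math. Program. Comput., 6 (2014).
\bibitem{FO} M. P. Friedlander and D. Orban, \emph{A primal--dual regularized interior-point method for convex quadratic programs}, Math. Program. Comput., 4 (2012).
\bibitem{GOS} A. Ghannad, D. Orban, and M. A. Saunders, \emph{Linear systems arising in interior methods for convex optimization: a symmetric formulation with bounded condition number}, Optim. Methods Softw., 37 (2022).
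\bibitem{Gon} J. Gondzio, \emph{Matrix-free interior point method}, Comput. Optim. Appl., 51 (2012).
\bibitem{GPP} J. Gondzio, S. Pougkakiotis, and J. W. Pearson, \emph{General-purpose preconditioning for regularized interior point methods}, arXiv:2107.06822.
\bibitem{GMO} C. Greif, E. Moulding, and D. Orban, \emph{Bounds on eigenvalues of matrices arising from interior-point methods}, SIAM J. Optim., 24 (2014).
\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.
\bibitem{KLMMS} M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford, \emph{Single pass spectral sparsification in dynamic streams}, in Proc. FOCS, 2014.
\bibitem{Lot} J. Lottes, \emph{Optimal polynomial smoothers for multigrid V-cycles}, arXiv:2202.08830.
\bibitem{LMO} Z. Lu, R. D. C. Monteiro, and J. W. O'Neal, \emph{An iterative solver-based infeasible primal-dual path-following algorithm for convex quadratic programming}, SIAM J. Optim., 17 (2006).
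\bibitem{MOT} R. D. C. Monteiro, J. W. O'Neal, and T. Tsuchiya, \emph{Uniform boundedness of a preconditioned normal matrix used in interior-point methods}, SIAM J. Optim., 15 (2004).
\bibitem{MGW} M. F. Murphy, G. H. Golub, and A. J. Wathen, \emph{A note on preconditioning for indefinite linear systems}, SIAM J. Sci. Comput., 21 (2000).
\bibitem{Nem} A. S. Nemirovsky, \emph{Information-based complexity of linear operator equations}, J. Complexity, 8 (1992).
\bibitem{OS} A. R. L. Oliveira and D. C. Sorensen, \emph{A new class of preconditioners for large-scale linear systems from interior point methods for linear programming}, Linear Algebra Appl., 394 (2005).
\bibitem{Pis} G. Pisier, \emph{Interpolation between $H^p$ spaces and non-commutative generalizations I}, Pacific J. Math., 155 (1992).
\bibitem{PG} S. Pougkakiotis and J. Gondzio, \emph{An interior point-proximal method of multipliers for convex quadratic programming}, Comput. Optim. Appl., 78 (2021).
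\bibitem{She} J. Sherman, \emph{Generalized preconditioning and undirected minimum-cost flow}, in Proc. SODA, 2017.
\bibitem{Ste} G. W. Stewart, \emph{On scaled projections and pseudoinverses}, Linear Algebra Appl., 112 (1989).
\bibitem{Tod} M. J. Todd, \emph{A Dantzig--Wolfe-like variant of Karmarkar's interior-point linear programming algorithm}, Oper. Res., 38 (1990).
\end{thebibliography}

\end{document}
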